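# CONVEX SETS THAT ADMIT REGULAR SMOOTH BARRIER-PROJECTION AND BARRIER-NEWTON METHODS

Claude

*Autonomous unpublished manuscript*

The barrier-projection and barrier-Newton methods handle a constraint $x\in P$ by multiplying the gradient of the Lagrangian by a matrix which degenerates on the boundary of $P$. We determine the closed convex sets with nonempty interior for which a $C^\infty$ matrix can be chosen so that the Jacobian of the method is nonsingular at every nondegenerate solution. They are exactly the sets which near each point are diffeomorphic to the product of a Euclidean space and a symmetric cone. On these sets the two methods converge locally to such solutions with exponential and quadratic rates, respectively. If a nondegenerate solution is a point of any other type, then for every smooth barrier matrix satisfying the kernel condition of Evtushenko and Zhadan no interior trajectory has error $o(1/t)$. Finally, suppose that a smooth barrier matrix satisfies the kernel condition, gives exponential convergence at all nondegenerate solutions, and comes from a smooth space transformation without additional variables. Then $P$ is diffeomorphic to a box, possibly unbounded, and the method is generated by the identity, quadratic and sine transformations.

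KEY WORDS: constrained minimization, space transformation, barrier-projection method, barrier-Newton method, rate of convergence, symmetric cone, cone reducibility

## 1 INTRODUCTION

The aim of this paper is to find out to which constraints the approach of Evtushenko and Zhadan [7] can be applied. In that approach the constraint $x\in P$ is removed by a substitution $x=\xi(y)$. In the original variables the gradient is then multiplied by the matrix $G=\xi_y\xi_y^\top$, which keeps the trajectories in $P$. Neither projection onto $P$ nor a penalty parameter is needed. The barrier-projection method is formulated in [7] for a general set $P$. Its linear convergence, and the quadratic convergence of the barrier-Newton method, are proved there for the orthant, and an extension to the box is indicated. A version for semidefinite programming was developed later [2].

We give a complete answer for convex sets and smooth matrices. A matrix with these convergence properties exists if and only if $P$ is locally diffeomorphic to the product of a Euclidean space and a symmetric cone (Theorems 4.1 and 5.1). It can be obtained from a smooth transformation of $\mathbb R^n$ only if $P$ is a curvilinear box (Theorem 6.1).

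Symmetric cones are familiar in interior point theory. Güler [12] identified them with the self-scaled cones, and nonsingularity of primal-dual Newton systems on them is studied in [1, 9]. The closest earlier works known to us concern bilinear complementarity relations on cones [11, 14] and affine diffusion matrices tangent to polyhedra, quadrics and cones [6, 15]. Parametrizations are used to study optimization landscapes in [13] and convergence of mirror flows in [5]. The present results differ from these works in three respects.

1. The set need not be a cone, and the matrix need not be affine or algebraic. The conclusion describes the set itself near each point, which is stronger than a description of its tangent cones.

2. The structure is deduced from the behavior of the method. Under the kernel condition of [7], one interior trajectory which approaches one nondegenerate solution with error $o(1/t)$ already forces a symmetric cone at that solution. The order $1/t$ cannot be improved.

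3. The necessity statement also covers nonsymmetric and rectangular matrices, and smooth iterations which are nonlinear in the gradient and contract at a rate proportional to the stepsize.

Smoothness up to the boundary is essential. The gradient method with Euclidean projection, for example, converges linearly for smooth strongly convex objectives on every closed convex set, and our theorems do not apply to it.

The proofs use Vinberg's theory of homogeneous cones [19] and Sternberg's linearization theorem [16]. The idea of obtaining a normal form by linearizing a vector field of Euler type is taken from Poisson geometry [4].

## 2 BARRIER MATRICES AND TANGENT FIELDS

Throughout, $P\subset\mathbb R^n$ is closed and convex and has a nonempty interior. A function on a set is called smooth if it is of class $C^\infty$ in a neighborhood of this set. Consider the problem

$$\text{minimize } f(x)\ \text{ subject to }\ x\in X=\{x\in P: g(x)=0_m\},\tag{1}$$

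where $f$ and $g$ are smooth and $m=0$ is allowed. Let $L(x,u)=f(x)+u^\top g(x)$.

For $x\in P$ let $T(x)$ be the closure of the cone of feasible directions, and let $N(x)=T(x)^*$ be its conjugate cone, consisting of the inward normals. Put

$$S(x)=\operatorname{lin}N(x),\qquad E(x)=S(x)^\perp=T(x)\cap(-T(x)),\qquad K(x)=T(x)\cap S(x).$$

We omit the argument when the point is fixed, and denote by $\Pi$ the orthogonal projector onto $S$. We have $T=E\oplus K$. The cone $K$ is proper in $S$, i.e. closed, convex, pointed and solid, and its conjugate in $S$ is $N$. For a proper cone we write

$$\mathfrak g(K)=\{A: e^{tA}K=K\ \text{ for all } t\in\mathbb R\}$$

for the Lie algebra of its group of linear automorphisms.

**Definition 1.** *A point $x_*\in X$ is a nondegenerate solution of (1) if*

- *$g_x(x_*)E(x_*)=\mathbb R^m$ (constraint qualification);*
- *$L_x(x_*,u_*)\in\operatorname{ri}N(x_*)$ for some $u_*$ (strict complementarity);*
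- *$f(x)\ge f(x_*)+\gamma\|x-x_*\|^2$ for some $\gamma>0$ and all $x\in X$ near $x_*$ (quadratic growth).*

Every point $x_*\in P$ is a nondegenerate solution of the problem with

$$m=0,\qquad f(x)=\tfrac12\|x-x_*+c\|^2,\qquad c\in\operatorname{ri}N(x_*).\tag{2}$$

**Definition 2.** *A barrier matrix is a smooth symmetric $n\times n$ matrix function $G$ such that $G(x)\succeq0$ and $S(x)\subset\ker G(x)$ for all $x\in P$.*

The stable barrier-projection method of [7] is the system

$$\frac{dx}{dt}=-\Psi(x),\qquad \Psi(x)=G(x)L_x(x,u(x)),\tag{3}$$

where $u(x)$ is found from

$$g_x(x)\Psi(x)=\tau g(x),\qquad \tau>0.\tag{4}$$

It is considered on the open set where $g_xGg_x^\top$ is nonsingular. Its Euler discretization and the barrier-Newton method are

$$x_{k+1}=x_k-\alpha\Psi(x_k),\tag{5}$$

$$x_{k+1}=x_k-\Psi'(x_k)^{-1}\Psi(x_k).\tag{6}$$

For fixed $x\in P$ let $G'[h]$ be the derivative of $G$ at $x$ in the direction $h$, and define a symmetric operator on $S(x)$ by $B(h)=\Pi G'[h]|_S$. We use two conditions at the point $x$:

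$\mathbf A_1$**.** $\ker G(x)=S(x)$.

$\mathbf A_2$**.** *$B(h)$ is positive definite for all $h\in\operatorname{int}T(x)$.*

The first is the kernel condition $\mathbf C_1$ of [7]. For component-wise transformations of the orthant the two together amount to condition $\mathbf C_3$ of [7]. We call $G$ *regular* at $x$ if both hold.

A diffeomorphism $\Theta$ carries $G$ to $\Theta'G\Theta'^\top$. This preserves regularity: in the derivative which defines $B$, the terms containing $\Theta''$ vanish because $G(x)S(x)=0$.

A proper cone is *homogeneous* if its linear automorphisms act transitively on its interior. It is *symmetric* if, in addition, it is self-dual for some inner product.

**Definition 3.** *The set $P$ has a symmetric corner at $x$ if a smooth local diffeomorphism takes $x$ to $0$ and takes $P$ near $x$ to $\mathbb R^{n-d}\times K'$ near $0$, where $0\le d\le n$ and $K'\subset\mathbb R^d$ is a symmetric cone.*

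In the language of [3], $P$ is $C^\infty$-reducible at $x$ to a symmetric cone. The cone $K'$ is then linearly isomorphic to $K(x)$.

**Definition 4.** *A smooth vector field $Y$ on an open set is tangent to $P$ if $Y(x)\in E(x)$ at all points of $P$ in this set.*

The columns of a barrier matrix and the field $\Psi$ are tangent.

**Lemma 2.1.** *(a) A field is tangent if and only if its local flow preserves $P$ in both directions of time.*

*(b) The Lie bracket of two tangent fields is tangent.*

*(c) If a tangent field $Y$ vanishes at $x\in P$, then $Y'(x)E\subset E$, $Y'(x)^\top S\subset S$, and the operator $A_Y=\Pi Y'(x)|_S$ belongs to $\mathfrak g(K)$.*

**Proof.** Let $\pi$ be the metric projection onto $P$ and $\rho(x)=\frac12\|x-\pi x\|^2$. For a tangent field, near $P$ we have $\dot\rho=\langle x-\pi x,Y(x)-Y(\pi x)\rangle=O(\rho)$. Hence the equality $\rho=0$ is preserved. The converse in (a) is immediate.

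A local diffeomorphism which preserves $P$ maps tangent cones onto tangent cones. Therefore the flow of one tangent field transports another tangent field into tangent fields. Differentiation with respect to time gives (b). In (c), the derivative $e^{tY'(x)}$ of the flow preserves $T$, hence $E$, and hence the image $K$ of $T$ in the quotient by $E$. $\square$

The next lemma passes from information at one point to a description of $P$ in a neighborhood.

**Lemma 2.2.** *Let $x_*\in P$, and let the values at $x_*$ of tangent fields fill $E$. Suppose that some tangent field $Y$ vanishes at $x_*$ and has $A_Y=I+R$, where the group $\{e^{tR}\}_{t\in\mathbb R}$ is bounded. Then a smooth local diffeomorphism takes $x_*$ to $0$ and $P$ to $E\oplus K$.*

**Proof.** Let $x_*=0$. Choose tangent fields $Y_w$, linear in $w\in E$, with $Y_w(0)=w$. For small $w\in E$ and $v\in S$ let $\Theta(w+v)$ be the point reached from $v$ in unit time along $Y_w$. Then $\Theta'(0)=I_n$. By Lemma 2.1(a), $\Theta(w+v)\in P$ if and only if $v\in P_0=P\cap S$. Thus in the new coordinates $P$ becomes $E\oplus P_0$, and the tangent cone of $P_0$ at $0$ is $K$.

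Write $Y$ in these coordinates, restrict it to $S$ and apply $\Pi$. We obtain a field $Z$ on $S$ which is tangent to $P_0$ and has $Z(0)=0$, $Z'(0)=I+R$. All eigenvalues of $I+R$ have real part $1$, so none of them is a sum of two or more eigenvalues. By Sternberg's theorem [16], a smooth source without such resonances is smoothly conjugate to its linear part. Hence there is a local diffeomorphism $\varphi$ with $\varphi(0)=0$ and $\varphi'(0)=I$ such that, for small $v$, the points $\varphi(e^{-t(I+R)}v)$, $t\ge0$, lie on one trajectory of $Z$.

The closure of $\{e^{tR}\}$ is a compact group, so $e^{-t_kR}\to I$ for some $t_k\to\infty$. The points

$$\varphi(e^{-t_k(I+R)}v)=e^{-t_k}(v+o(1))$$

belong to $P_0$ if and only if $\varphi(v)$ does. Consequently $\varphi(v)\in P_0$ implies $v\in K$. If $v\in\operatorname{ri}K$, then by convexity these points belong to $P_0$ for large $k$, so $\varphi(v)\in P_0$. Since $P_0$ is closed, $\varphi$ takes $K$ onto $P_0$ near the origin. $\square$

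## 3 AUXILIARY STATEMENTS ON CONES

Let $K$ be a proper cone in a Euclidean space $V$. For $v\in\operatorname{int}K$ put

$$F(v)=\ln\int_{K^*}e^{-\langle v,s\rangle}ds,\qquad v^*=-F'(v),\qquad H(v)=F''(v).$$

We use the following facts [8, Chapter I]. The matrix $H(v)$ is positive definite and $H(v)v=v^*$. The map $v\mapsto v^*$ is a bijection of $\operatorname{int}K$ onto $\operatorname{int}K^*$. The cones $K$ and $K^*$ are homogeneous simultaneously. Every automorphism $Q$ of $K$ satisfies $F(Qv)=F(v)-\ln|\det Q|$. Hence for $A\in\mathfrak g(K)$ and $v\in\operatorname{int}K$

$$\langle v^*,Av\rangle=\operatorname{tr}A,\tag{7}$$

$$Av=0\ \Longrightarrow\ A\text{ is skew-symmetric for the inner product } H(v).\tag{8}$$

Automorphisms are isometries of the Riemannian metric $H$. An open orbit of a group of automorphisms therefore contains a ball of fixed radius about each of its points. Such an orbit is closed in $\operatorname{int}K$, and so coincides with $\operatorname{int}K$.

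**Lemma 3.1.** *Let $e\in\operatorname{int}K$ and $H(e)=I$. If the vectors $Ae$, where $A\in\mathfrak g(K)$ is symmetric, fill $V$, then $K$ is symmetric.*

**Proof.** We have $e=e^*\in\operatorname{int}K^*$. The group generated by the exponentials of these operators preserves both $K$ and $K^*$. The orbit of $e$ is open, so it equals both $\operatorname{int}K$ and $\operatorname{int}K^*$. $\square$

**Lemma 3.2.** *Let $B(v)$ be a symmetric operator on $V$ which is linear in $v$ and positive definite on $\operatorname{int}K$. Suppose that for every $c\in V$ the operator $M_c:v\mapsto B(v)c$ belongs to $\mathfrak g(K)$. Then*

*(a) for $c\in\operatorname{int}K^*$ the eigenvalues of $M_c$ are real and positive;*

*(b) $K$ is symmetric, and after a linear change of variables $M_h=B(h)$ for all $h$ and $B(e)=I$ for some $e\in\operatorname{int}K$.*

**Proof.** Define $e\in V$ by $\langle e,c\rangle=\operatorname{tr}M_c$. By (7), $B(v)v^*=e$ on $\operatorname{int}K$. Differentiation in the direction $h$ gives

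$$B(h)v^*=B(v)H(v)h.\tag{9}$$

Thus $M_{v^*}$ is a product of two positive definite matrices, which proves (a).

Let $0\ne s\in K^*$. By continuity the eigenvalues of $M_s$ are real and nonnegative. Suppose that its trace is zero. Then $M_s$ is nilpotent, and for $v(t)=e^{tM_s}v$, $v\in\operatorname{int}K$, the function $\langle s,v(t)\rangle$ is a polynomial. It is positive on $\mathbb R$, and so is its derivative $\langle s,B(v(t))s\rangle$. No polynomial has both properties. Hence $\langle e,s\rangle>0$, and $e\in\operatorname{int}K$.

A change of variables $v\mapsto Qv$ replaces $B$ by $QB(Q^{-1}\cdot)Q^\top$ and $e$ by $Qe$, and preserves the hypotheses. So we may take $H(e)=I$. Then $e^*=e$, the operator $M_e=B(e)$ is symmetric by (9), and $M_ee=e$. By (8), $M_e-I$ is also skew-symmetric. Therefore $B(e)=I$.

Differentiating (9) at $e$ in the direction $k$ and multiplying by $l$, we obtain

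$$\langle B(h)k,l\rangle+\langle B(k)h,l\rangle=-F'''(e)[h,k,l].$$

The first term and the right-hand side are symmetric in $k$ and $l$. Hence so is the second term, i.e. $M_h$ is symmetric. The form $\langle B(k)h,l\rangle$ is now symmetric in all three arguments, so $M_h=B(h)$. Finally, $M_he=B(e)h=h$, and Lemma 3.1 applies. $\square$

We also need Vinberg's decomposition of a homogeneous cone ([19]; see also [10, Section 2.1]). It has the form

$$V=\bigoplus_{1\le i\le j\le r}V_{ij},\qquad V_{ii}=\mathbb Re_i,\qquad e=e_1+\dots+e_r\in\operatorname{int}K,$$

and comes with commuting operators $D_1,\dots,D_r\in\mathfrak g(K)$. We say that a vector $v$, or an operator $A$, has weight $\omega\in\mathbb R^r$ if $D_kv=\omega_kv$, or $[D_k,A]=\omega_kA$, for all $k$. Let $\varepsilon_i$ be the unit vectors of $\mathbb R^r$. The decomposition has two properties:

- the vectors of $V_{ij}$ have weight $(\varepsilon_i+\varepsilon_j)/2$;
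- for $i<j$ and $w\in V_{ij}$ there is $A_w\in\mathfrak g(K)$ of weight $(\varepsilon_i-\varepsilon_j)/2$ with $A_we_j=w$.

These operators are the infinitesimal generators of the triangular group.

**Lemma 3.3.** *Let $K$ be homogeneous. Suppose that at every $v\in K$ the values of smooth fields tangent to $K$ near $v$ fill $E(v)$. Then $K$ is symmetric.*

**Proof.** No weight in $V$ has a negative coordinate, so $A_we_k=0$ for $k\ne j$, and $A_we=w$. Since $\operatorname{tr}A_w=0$, formula (7) shows that $e^*$ vanishes on $V_{ij}$ for $i<j$. Differentiation of (7) gives $\langle H(e)Ae,h\rangle=\langle e^*,Ah\rangle$. Taking $A=A_w$ and $A=D_k$ and comparing weights, we see that the spaces $V_{ij}$ are mutually orthogonal for $H(e)$. Choose coordinates with $H(e)=I$. Then the $D_k$ are symmetric, and transposition reverses the weight of an operator.

Fix $i<j$ and $0\ne w\in V_{ij}$. Write $v=(a,z,y)$ for $v=ae_i+z+y$, where $D_iz=z/2$ and $D_iy=0$. The maps $\Delta_\rho(a,z,y)=(a,\rho z,\rho^2y)$, $\rho>0$, are generated by $D_i-I$ and preserve $K$. Letting $\rho\to0$, we find that $e_i\in K$ and that $a\ge0$ on $K$. In the same way $e_j\in K$. Therefore, for some $\sigma\ge0$,

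$$e^{tA_w}e_j=e_j+tw+\sigma t^2e_i\in K\qquad(t\in\mathbb R).$$

Here $\sigma>0$, because $K$ contains no line. Dividing by $\sigma t^2$ and letting $t\to\pm\infty$, we obtain $w\in E(e_i)$.

Take a tangent field $Y=(Y_a,Y_z,Y_y)$ with $Y(e_i)=w$. After subtracting the tangent field $(Y_a/a)v$ we may assume that $Y_a\equiv0$. For $v=(1,z,y)\in K$ and small $\rho$ the vector

$$\rho\Delta_\rho^{-1}Y(\Delta_\rho v)=\big(0,\ Y_z(1,\rho z,\rho^2y),\ \rho^{-1}Y_y(1,\rho z,\rho^2y)\big)$$

belongs to $E(v)$. As $\rho\to0$, it tends to $(0,w,Qz)$, where $Q=\partial Y_y/\partial z$ at $e_i$. Thus the linear field $U(a,z,y)=(0,aw,Qz)$ is tangent to $K$ in the half-space $a>0$. Its flow preserves this half-space, so $U\in\mathfrak g(K)$ by Lemma 2.1(a) and closure. Also $Ue_i=w$.

The algebra $\mathfrak g(K)$ is invariant under the commuting diagonalizable maps $[D_k,\cdot]$. So we may replace $U$ by its component of weight $(\varepsilon_j-\varepsilon_i)/2$. Then $Ue_i=w$ and $Ue_k=0$ for $k\ne i$, whence $(U-A_w)e=0$. By (8), $U-A_w=A_w^\top-U^\top$, and comparison of weights gives $U=A_w^\top$.

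The symmetric operators $A_w+A_w^\top$ and $D_k$ therefore belong to $\mathfrak g(K)$. They map $e$ to $2w$ and $e_k$, and Lemma 3.1 applies. $\square$

## 4 BARRIER-PROJECTION METHOD

In this section $G$ is a barrier matrix, and all cones and subspaces are taken at a fixed point $x_*\in P$. For $c\in S$ we define $M_c$ on $S$ by $M_cv=B(v)c$.

**Lemma 4.1.** *We have $B(h)\succeq0$ for $h\in T$, $B(h)=0$ for $h\in E$, and $M_c\in\mathfrak g(K)$ for $c\in S$. If $\mathbf A_2$ fails, then some nonzero $s\in S$ satisfies $B(h)s=0$ for all $h$. If $G$ is regular at $x_*$, then $P$ has a symmetric corner at $x_*$.*

**Proof.** For $s\in S$ the function $s^\top G(x)s$ is nonnegative on $P$ and vanishes at $x_*$. Hence $B\succeq0$ on $T$ and $B=0$ on $E$. Lemma 2.1(c), applied to the field $G(x)c$, gives $M_c\in\mathfrak g(K)$.

If $\mathbf A_2$ fails, then for some $s\ne0$ the linear function $s^\top B(\cdot)s$ is nonnegative on $T$ and vanishes at an interior point. It is therefore zero. By semidefiniteness $B(h)s=0$ on $T$, and hence for all $h$.

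If $G$ is regular, Lemma 3.2 shows that $K$ is symmetric and that $M_{c_0}=I$ for some $c_0\in S$. The columns of $G(x_*)$ span $E$. It remains to apply Lemma 2.2 with $Y(x)=G(x)c_0$. $\square$

**Lemma 4.2.** *Let $x_*$ be a nondegenerate solution of (1), let $c=L_x(x_*,u_*)$, and let $\mathbf A_1$ hold at $x_*$. Then $\Psi$ is smooth near $x_*$ and $\Psi(x_*)=0$. The matrix $\Lambda=\Psi'(x_*)$ satisfies $\Pi\Lambda=M_c\Pi$. In particular it preserves $E$, and its eigenvalues on $E$ are real and positive.*

**Proof.** Put $G_0=G(x_*)$. If $G_0g_x^\top p=0$, then $g_x^\top p\in S$, so $p\perp g_xE$ and $p=0$. Hence $g_xG_0g_x^\top$ is nonsingular. Since $G_0c=0$, we have $u(x_*)=u_*$, $\Psi(x_*)=0$ and

$$\Lambda h=G'[h]c+G_0\big(L_{xx}h+g_x^\top u_xh\big).$$

This gives $\Pi\Lambda h=B(h)c=M_c\Pi h$.

Differentiation of (4) yields $g_x\Lambda=\tau g_x$. So $\Lambda$ preserves $E_1=E\cap\ker g_x$ and acts on $E/E_1$ as multiplication by $\tau$.

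Let $G_0^+$ be the pseudoinverse of $G_0$. It is positive definite on $E$. For $k\in E$ the field $Y_k(x)=G(x)G_0^+k$ is tangent and $Y_k(x_*)=k$. For $h,k\in E_1$ we have

$$\langle G_0^+k,\Lambda h\rangle=q(h,k),\qquad q(h,k):=k^\top L_{xx}h+\langle c,Y_k'(x_*)h\rangle.$$

The form $q$ is symmetric, because $Y_k'(x_*)h-Y_h'(x_*)k\in E$ by Lemma 2.1(b).

For small $h\in E$ let $\Theta(h)\in P$ be the point reached from $x_*$ in unit time along $Y_h$. Then

$$\Theta(h)=x_*+h+\tfrac12Y_h'(x_*)h+O(\|h\|^3),\qquad L(\Theta(h),u_*)=f(x_*)+\tfrac12q(h,h)+O(\|h\|^3).$$

Given $h\in E_1$, the constraint qualification and the implicit function theorem provide a curve $h(t)=th+O(t^2)$ in $E$ with $g(\Theta(h(t)))=0_m$. Quadratic growth along this curve gives $q(h,h)\ge2\gamma\|h\|^2$. Thus $\Lambda|_{E_1}$ is self-adjoint and positive definite for the inner product $G_0^+$. $\square$

**Theorem 4.1.** *Let $x_*$ be a nondegenerate solution of Problem (1), and let the barrier matrix $G$ satisfy $\mathbf A_1$ at $x_*$.*

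*(a) If $\mathbf A_2$ holds at $x_*$, then $P$ has a symmetric corner at $x_*$, and all eigenvalues of $\Lambda$ are real and positive. The point $x_*$ is exponentially stable for (3). Iterations (5) converge locally with a linear rate for $0<\alpha<2/\lambda_{\max}(\Lambda)$, and iterations (6) converge locally with a quadratic rate.*

*(b) Otherwise, and in particular whenever $P$ has no symmetric corner at $x_*$, the matrix $\Lambda$ is singular. Moreover, there is $\kappa>0$ such that every solution $x(t)$, $t\ge0$, of (3) with $x(0)\in\operatorname{int}P$ satisfies*

$$\limsup_{t\to\infty}\ t\,\|x(t)-x_*\|\ge\kappa.$$

In (a) the convergence takes place in a full neighborhood of $x_*$. The discrete iterates are not required to stay in $P$.

**Proof.** (a) The corner is given by Lemma 4.1, and the eigenvalues by Lemmas 4.2 and 3.2(a). The convergence statements follow from the standard linearization theorems and the local theorem on Newton's method.

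(b) Let $x_*=0$. The vector $s$ of Lemma 4.1 satisfies $s^\top\Lambda=0$, so $\Lambda$ is singular. We shall show that a fast trajectory has two neighboring trajectories whose difference is too large, compared with their sum, for both to lie in $T$.

*Step 1. Choice of a norm.* For $v\in K$ the curve $v(t)=e^{-tM_c}v$ stays in $K$, and

$$\frac d{dt}\langle c,v(t)\rangle=-\langle c,B(v(t))c\rangle\le0.$$

Since $c\in\operatorname{ri}N$, the operators $e^{-tM_c}$, $t\ge0$, are bounded. By Lemma 4.2, $\Lambda$ is block triangular and $e^{-t\Lambda}$ decays exponentially on $E$. Hence the operators $e^{-t\Lambda}$, $t\ge0$, are bounded too.

It follows that there are an invariant decomposition $\mathbb R^n=V_0\oplus V_+$ and an inner product $(\cdot,\cdot)$, with norm $|\cdot|$, with the following properties. The two subspaces are orthogonal, $\Lambda$ is skew-symmetric on $V_0$, and $(\Lambda w,w)\ge\mu|w|^2$ on $V_+$ for some $\mu>0$. Here $V_0\ne\{0\}$ and $E\subset V_+$. Denote the components of $w$ by $w_0$ and $w_+$.

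The map $v\mapsto v_0$ vanishes on $E$, so on $T$ its norm is bounded by a multiple of $\langle c,v\rangle$. As $P\subset T$, there is $b\ge1$ such that

$$|(v-v')_0|\le b\,|v+v'|\qquad\text{for all } v,v'\in P.\tag{10}$$

Let $\ell>0$ be a Lipschitz constant of $\Psi'$ on a small ball about $0$, and put

$$\eta=\frac1{48b\ell},\qquad \kappa_0=\frac1{100b^2\ell}.$$

By the equivalence of norms, it suffices to exclude the inequality $|x(t)|\le\kappa_0/t$ for all $t\ge t_0$. Suppose that it holds. We may take $t_0$ so large that the trajectory lies well inside the ball and $\ell\kappa_0/t_0\le\mu/4$. The flow preserves $\operatorname{int}P$, so $x(t_0)\in\operatorname{int}P$.

*Step 2. The variational equation.* Consider $\dot w=-\Psi'(x(t))w$. Its matrix differs from $-\Lambda$ by at most $\min\{\mu/4,\,1/(8t)\}$. Hence its evolution operator from time $r\ge t_0$ to time $t\ge r$ has norm at most $(t/r)^{1/8}$.

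Take a solution with $0\ne w(t_0)\in V_0$. Whenever $|w_+|=|w_0|$, we have

$$\frac d{dt}\big(|w_+|-|w_0|\big)\le-\mu|w_0|+\frac\mu2|w|<0.$$

Therefore $|w_+|\le|w_0|$ for all $t\ge t_0$, and $\frac d{dt}|w_0|\ge-|w_0|/(4t)$. So $t^{1/4}|w_0(t)|$ does not decrease.

Fix a large $t_1$ and normalize the solution by $|w_0(t_1)|=\epsilon:=\eta/t_1$. Then

$$|w(r)|\le2\epsilon\,(t_1/r)^{1/4},\qquad t_0\le r\le t_1.\tag{11}$$

In particular $w(t_0)\to0$ as $t_1\to\infty$. Thus $x(t_0)\pm w(t_0)\in P$ for large $t_1$.

*Step 3. Two neighboring trajectories.* Let $x^\pm=x+d^\pm$ be the solutions of (3) starting from these points at time $t_0$. They lie in $P$. As long as $|d^\pm(r)|\le3\epsilon(t_1/r)^{1/4}$, they remain in the ball if $t_1$ is large, and variation of constants gives

$$|d^\pm(t)\mp w(t)|\le\frac{9\ell\epsilon^2}2\int_0^{t_1}\Big(\frac{t_1}r\Big)^{5/8}dr=12\ell\eta\epsilon=\frac\epsilon{4b}.$$

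Together with (11), this strictly improves the assumed bound on $d^\pm$. By continuity the estimate holds on the whole interval $[t_0,t_1]$. At time $t_1$ we obtain

$$|(x^+-x^-)_0|\ge\frac32\epsilon,\qquad |x^++x^-|\le2|x(t_1)|+\frac\epsilon{2b}.$$

Now (10) gives $t_1|x(t_1)|\ge\eta/(2b)>\kappa_0$, a contradiction. $\square$

The order $1/t$ in (b) is attained. Take the nonsymmetric cone $P=\{x\in\mathbb R^3:|x_1|\le x_3,\ |x_2|\le x_3\}$ and

$$G(x)=\sum_{\sigma\in\{-1,1\}^2}(x_3+\sigma_1x_1)(x_3+\sigma_2x_2)\,r_\sigma r_\sigma^\top,\qquad r_\sigma=(\sigma_1,\sigma_2,1)^\top.$$

A coefficient is positive exactly when $r_\sigma$ belongs to the smallest face containing $x$. Hence $\mathbf A_1$ holds everywhere. For $f(x)=x_3$ and $m=0$ system (3) gives $\dot x_3=-4x_3^2$.

## 5 BARRIER-NEWTON METHOD AND GENERAL SMOOTH ITERATIONS

For $m=0$ the barrier-Newton method replaces the optimality condition $f_x(x)\in N(x)$ by the smooth equation $G(x)f_x(x)=0$. One could hope to treat more sets by dropping the symmetry of $G$, by adding equations, or by using an iteration which is nonlinear in the gradient. The following theorem shows that the class of sets stays the same.

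**Theorem 5.1.** *For a closed convex set $P$ with nonempty interior the following statements are equivalent.*

*(a) $P$ has a symmetric corner at each of its points.*

*(b) There is a barrier matrix which is regular at every point of $P$. For this matrix the conclusions of Theorem 4.1(a) hold at all nondegenerate solutions of all problems (1).*

*(c) There is a smooth map $\Phi(x,p)$, defined near $P\times\{0\}$, such that $\Phi(x,p)=x$ for $x\in P$ and small $p\in N(x)$, and with the following property. For each $x_*\in P$ there are $\lambda>0$ and a smooth $f$ with $f_x(x_*)\in\operatorname{ri}N(x_*)$ for which the Jacobian of $x\mapsto\Phi(x,\alpha f_x(x))$ at $x_*$ has spectral radius at most $1-\lambda\alpha$ for all small $\alpha>0$.*

*(d) There is a smooth matrix function $W(x)$ with $n$ columns such that $N(x)\subset\ker W(x)$ on $P$, and with the following property. For each $x_*\in P$ there is a smooth $f$ with $f_x(x_*)\in\operatorname{ri}N(x_*)$ for which the Jacobian of $W(x)f_x(x)$ at $x_*$ has rank $n$.*

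**Proof.** (a)$\Rightarrow$(b). A symmetric cone $K'$ is the cone of squares of a Euclidean Jordan algebra [8, Theorem III.3.1]. Let $J_v$ be the operator of multiplication by $v$. If $v\in K'$ has eigenvalues $\lambda_i\ge0$, then $J_v$ acts on the Peirce spaces of its Jordan frame by the factors $(\lambda_i+\lambda_j)/2$ [8, Chapter IV]. Hence $J_v\succeq0$. Its kernel is the sum of the Peirce spaces with $\lambda_i=\lambda_j=0$, which is the linear hull of $K'\cap v^\perp$.

So $\operatorname{diag}(I,J_v)$ is a barrier matrix on $\mathbb R^{n-d}\times K'$ satisfying $\mathbf A_1$. The derivative of $J_v$ in the direction of the unit element is $I$, and Lemma 4.1 gives $\mathbf A_2$.

Transport these matrices to $P$ by the local diffeomorphisms and combine them by a smooth partition of unity: $G=\sum_i\rho_iG_i$. At $x\in P$ all the matrices involved are semidefinite with kernel $S(x)$. Thus $\mathbf A_1$ holds. The derivatives of the $\rho_i$ do not contribute to $B$, so $B=\sum_i\rho_iB_i$ and $\mathbf A_2$ holds.

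(b)$\Rightarrow$(c). Take $\Phi(x,p)=x-G(x)p$ and apply Theorem 4.1(a) to problem (2).

(c)$\Rightarrow$(d). Put $W(x)=-\Phi_p(x,0)$. Then $W(x)N(x)=0$. Since $\Phi(x,0)=x$ on $P$, the Jacobian in (c) equals $I_n-\alpha\Lambda+O(\alpha^2)$, where $\Lambda$ is the Jacobian of $Wf_x$ at $x_*$. If $\Lambda$ were singular, this matrix would have an eigenvalue $1+o(\alpha)$, contrary to (c).

(d)$\Rightarrow$(a). Fix $x_*$ and the corresponding $f$, and put $c=f_x(x_*)$. Consider the linear space

$$\mathcal L=\{(Y(x_*),\,Y'(x_*)^\top c):\ Y\text{ is tangent to } P\text{ near } x_*\}.$$

The rows of $W$ are tangent fields, and the gradient of $\langle Y,f_x\rangle$ at $x_*$ is $f_{xx}Y(x_*)+Y'(x_*)^\top c$. Hence $\dim\mathcal L\ge n$. On the other hand, $\dim\mathcal L=\dim E_0+\dim S_0$, where

$$E_0=\{Y(x_*)\}\subset E,\qquad S_0=\{A_Y^\top c: Y(x_*)=0\}\subset S.$$

Here we used Lemma 2.1(c). Consequently $E_0=E$ and $S_0=S$.

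The operators $A_Y^\top$ belong to $\mathfrak g(N)$. Since $S_0=S$, the orbit of $c$ under the automorphisms of $N$ is open in $S$. So $N$ and $K$ are homogeneous. Next, choose $Y$ with $Y(x_*)=0$ and $A_Y^\top c=c$. By (8), applied to $N$, the operator $A_Y-I$ generates a bounded group. Lemma 2.2 identifies $P$ near $x_*$ with $E\oplus K$ near $0$.

The equality $E_0=E$ has been proved at every point of $P$. It therefore holds for $E\oplus K$ at every point near $0$. Restricting the fields to $S$ and applying $\Pi$, we obtain the same property for $K$ near $0$, and by dilation at every point of $K$. Lemma 3.3 shows that $K$ is symmetric. $\square$

We list several particular cases.

A polyhedral symmetric cone is linearly isomorphic to an orthant. Hence a polyhedron satisfies Theorem 5.1 if and only if every face of codimension $d$ lies in exactly $d$ facets. This excludes the $\ell_1$-ball for $n\ge3$. Slack variables turn such a polyhedron into a section of an orthant, but the constraint qualification then fails on the same faces.

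Suppose that locally $P=\{x:a(x)\in K'\}$, where $a$ is smooth and $K'$ is symmetric. Assume the usual nondegeneracy condition: the range of $a_x(x)$ and the lineality space of the tangent cone of $K'$ at $a(x)$ together span the whole space. The proof above shows that $K'$ has symmetric corners. The composition of $a$ with the conic component of the corresponding chart is a submersion, so $P$ has a symmetric corner at $x$. This covers nondegenerate nonlinear inequality, second-order cone and semidefinite constraints.

Symmetry of all the cones $K(x)$ is not sufficient. For $P=\{x\in\mathbb R^3:x_3\ge\max(x_1^2,x_2^2)\}$ they are all orthants. However, $K(0)$ is a ray and the boundary is not smooth near $0$, so the origin is not a symmetric corner.

## 6 SPACE TRANSFORMATION

The matrix constructed in Theorem 5.1 need not come from a change of variables. We now return to the original construction of [7], in which $G$ is the Gram matrix of a transformation of $\mathbb R^n$. Three one-dimensional transformations occur there, up to scaling:

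$$y\ \text{ on }\mathbb R,\qquad \frac{y^2}4\ \text{ on }[0,\infty),\qquad \sin\omega y\ \text{ on }\Big[-\frac\pi{2\omega},\frac\pi{2\omega}\Big].\tag{12}$$

By Theorem 4.1, a barrier matrix satisfying $\mathbf A_1$ on $P$ is regular on $P$ if and only if all nondegenerate solutions are exponentially stable. For such matrices the list (12) turns out to be complete.

**Theorem 6.1.** *Let $\xi:\mathbb R^n\to\mathbb R^n$ be smooth, with $\operatorname{int}P\subset\xi(\mathbb R^n)\subset P$. Suppose that $\xi_y(y)\xi_y(y)^\top=G(\xi(y))$ for all $y$, where $G$ is a barrier matrix regular at every point of $P$. Then, after a Euclidean motion of the $y$-space,*

$$\xi=\chi\circ\xi_0\quad\text{on } C.$$

*Here $C$ is a product of $n$ intervals from (12), $\xi_0$ is the corresponding component-wise transformation, and $\chi$ is a diffeomorphism of the box $\xi_0(C)$ onto $P$.*

**Proof.** Over $\operatorname{int}P$ the map $\xi$ is a local isometry from the Euclidean metric to the metric $G^{-1}$. Hence $G^{-1}$ is flat on $\operatorname{int}P$.

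*Step 1. The corners are orthants.* By Lemma 4.1, near a given point there are coordinates $(w,v)$ in which $P=\mathbb R^{n-d}\times K$. The blocks $G_{wv}$ and $G_{vv}$ vanish for $v=0$. Put $\Delta_\rho(w,v)=(\rho w,\rho^2v)$. As $\rho\to0$,

$$\rho^2\Delta_\rho^{-1}G(\Delta_\rho(w,v))\Delta_\rho^{-1}\to\operatorname{diag}\big(G_{ww}(0),B(v)\big)$$

locally uniformly with all derivatives. Therefore the metric $\mathcal G=B(v)^{-1}$ on $\operatorname{int}K$ is flat.

Use the coordinates of Lemma 3.2(b) and write $ab=M_ab=M_ba$. Then $\mathcal G(e+h)=I-M_h+M_h^2+O(\|h\|^3)$, and the Christoffel form at $e$ is $\Gamma(a,b)=-\frac12ab$. The numerator of the sectional curvature at $e$ is

$$\partial_a\partial_b\mathcal G(a,b)-\tfrac12\partial_a^2\mathcal G(b,b)-\tfrac12\partial_b^2\mathcal G(a,a)+\|\Gamma(a,b)\|^2-\langle\Gamma(a,a),\Gamma(b,b)\rangle=\tfrac34\big(\langle a^2,b^2\rangle-\|ab\|^2\big).$$

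(For positive definite matrices this is, up to scaling, the curvature of the Wasserstein metric on Gaussian measures [17].)

Flatness gives $M_{a^2}=M_a^2$. By polarization, $2(ab)c=(bc)a+(ca)b$. Together with its cyclic permutations, this identity shows that the three products are equal. So the symmetric operators $M_a$ commute. They form a space of dimension $d$, which in a common eigenbasis consists of all diagonal matrices. The orbit of $e$ under their exponentials is an open orthant, and it coincides with $\operatorname{int}K$. We may thus take $K=\mathbb R^d_+$.

*Step 2. The metric near a corner.* The row of $G$ corresponding to $v_i$ vanishes on the face $v_i=0$. By Hadamard's lemma, on $P$ we have

$$G_{v_iv_i}=v_ia_i,\qquad G_{v_iw}=v_ib_i,\qquad G_{v_iv_j}=v_iv_jc_{ij}\quad(i\ne j)$$

with smooth coefficients. Regularity gives $a_i(0)>0$ and $G_{ww}(0)\succ0$.

After the substitution $v_i=z_i^2$ these entries become $a_i/4$, $z_ib_i/2$ and $z_iz_jc_{ij}/4$. Hence $G^{-1}$ lifts to a smooth positive definite metric in a full neighborhood of $(w,z)=0$. This metric is invariant under the sign changes of the $z_i$, and it is flat by continuity. Its normal coordinates $\psi(w,z)$ at the origin give an isometry onto a Euclidean ball. The map $\psi$ transforms the sign changes into reflections in $d$ mutually orthogonal hyperplanes, and takes $\{z\ge0\}$ onto one of the corresponding closed orthants of the ball.

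*Step 3. The inverse transformation.* The set $\operatorname{int}P$ is flat and simply connected. So a local inverse of $\xi$ extends to a local isometry $\delta:\operatorname{int}P\to\mathbb R^n$, the developing map.

Consider the set of points near which $\xi\circ\delta$ is the identity. It is open and nonempty. At a limit point $x\in\operatorname{int}P$ we have $\xi(\delta(x))=x$, so $\xi\circ\delta$ is a local isometry on a ball about $x$. It agrees with the identity on an open part of this ball, and hence on the whole ball. Thus $\xi\circ\delta$ is the identity on $\operatorname{int}P$.

Near a boundary point $\delta$ agrees, up to a Euclidean motion, with $\psi(w,\sqrt v)$. Therefore $\delta$ extends continuously to $P$, and is a homeomorphism onto

$$C=\delta(P)=\{y:\delta(\xi(y))=y\}.$$

This set is closed and connected. Near each of its points it is congruent to some $\mathbb R^{n-d}\times\mathbb R^d_+$. A closed, connected, locally convex set is convex (the Tietze–Nakajima theorem [18]), so $C$ is convex.

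*Step 4. The set $C$ is a box.* Let $\mathcal F$ be a facet of $C$, let $y\in C$, and let $p$ be the point of $\mathcal F$ nearest to $y$. Let $y'$ be the orthogonal projection of $y$ onto the hyperplane of $\mathcal F$. The vector $y-p$ belongs to the right-angled tangent cone of $C$ at $p$. Hence $y'-p$ is a feasible direction for $\mathcal F$ at $p$, and

$$\|y'-p\|^2=\langle y-p,y'-p\rangle\le0.$$

Thus the projection onto the hyperplane of any facet maps $C$ into itself.

If two such hyperplanes are not parallel, alternating projections onto them converge to a common point which lies in $C$. At that point they are orthogonal. So any two facet hyperplanes are parallel or orthogonal, and $C$ is congruent to a product of intervals from (12).

*Step 5. Smoothness.* The map $\chi=\xi\circ(\xi_0|_C)^{-1}$ is a homeomorphism onto $P$. Near a point of $C$ lying on $d$ facets, let $\eta_1,\dots,\eta_d$ be the distances to these facets and $\eta_{d+1},\dots,\eta_n$ the remaining centered coordinates. Put

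$$\zeta=(\eta_1^2,\dots,\eta_d^2,\eta_{d+1},\dots,\eta_n).$$

By Step 2, the functions $w$ and $z_i/\eta_i$ are smooth and even in each of $\eta_1,\dots,\eta_d$, and $z_i/\eta_i\ne0$. By Whitney's theorem [20], a smooth even function is a smooth function of the square of its argument, also in the presence of parameters. Hence $w$ and $v_i=\zeta_i(z_i/\eta_i)^2$ are smooth functions of $\zeta$. Their Jacobian at $0$ is block triangular and nonsingular. The map $\xi_0$ is also a smooth function of $\zeta$ with nonsingular Jacobian. Therefore $\chi$ is a diffeomorphism. $\square$

Under the hypotheses of Theorem 6.1, the matrix $G$ is the image under $\chi$ of a diagonal matrix with entries of the forms $1$, $x_i$ and $\omega_i^2(1-x_i^2)$. So method (3) is the method of [7] for a box, written in curvilinear coordinates. A triangle and a disk have regular barrier matrices by Theorem 5.1, but none of these matrices comes from a smooth space transformation of the plane.

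## 7 CONCLUSION

Among closed convex sets with nonempty interior, regular smooth barrier matrices exist exactly on the sets with symmetric corners. At a nondegenerate solution of any other type, a smooth barrier matrix satisfying $\mathbf A_1$ gives a singular Newton matrix, and no interior trajectory has error $o(1/t)$. The regular methods generated by smooth transformations of $\mathbb R^n$ are, up to a diffeomorphism, products of those already found in [7]. We have not classified nonconvex sets, matrices which are only Lipschitz continuous, or space transformations with additional variables.
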